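# INTEGER SOLUTIONS IN GENERALIZED LINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We minimize the largest of $p$ linear ratios, with rational data and positive denominators, over the mixed-integer points of a possibly unbounded rational polyhedron. A finite optimal value is an algebraic number of degree at most $p$ and of polynomial size. If it is attained, it is attained at a point of polynomial size. Deciding attainment is $\Theta_2^{\mathrm P}$-complete, whereas a Max–Min dual attains every finite value. If the value is finite and not attained, the best solution of norm at most $N$ misses it by $N^{-\kappa+o(1)}$, where $\kappa$ is a computable positive rational number. Every positive rational occurs. The size bounds rest on a proof that mixed-integer linear feasibility over one real number field is in NP, with both the field and the dimension part of the input.

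*Key words:* Fractional Programming, Integer Programming, Duality, Algebraic Numbers, Subspace Theorem.

## 1. Introduction

Our subject is the mixed-integer program

$$\text{(P)}\qquad v(P)=\operatorname{Inf}\{r(x)\mid x\in K\cap X\},\qquad r(x)=\operatorname*{Max}_{1\le i\le p}\frac{f_i(x)}{g_i(x)},\tag{1.1}$$

where $f_i,g_i$ are affine, $K$ is a polyhedron and $X=\mathbb Z^q\times\mathbb R^{n-q}$. The case $q=0$ covers von Neumann's expanding economy [18] and goal programs whose goals are ratios. Indivisible activities or allocations lead to $q>0$.

For $q=0$, Crouzeix, Ferland and Schaible [6] showed that $K$ need not be compact. There is no duality gap, and a finite value is attained in the dual, though not always in the primal. For a linear objective with rational data, integrality is also well understood without compactness. A finite value is attained [14], and at a point of polynomial size [5, 17].

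Several ratios and integrality together produce a new difficulty. For $p\ge2$ consider

$$\operatorname{Inf}\Big\{\operatorname{Max}\Big(\frac{x_2}{x_1},\dots,\frac{x_p}{x_{p-1}},\frac{2x_1}{x_p}\Big)\ \Big|\ x\in\mathbb Z^p,\ x\ge1\Big\}.\tag{1.2}$$

The value $2^{1/p}$ is not attained, and good solutions are simultaneous approximations to its powers. Rational data thus lead to level sets which are unbounded irrational polyhedra.

Linear programming with algebraic coefficients was studied by Adler and Beling [1]. For integer variables, the closest earlier work is that of Khachiyan and Porkolab [12]. They combine a quantitative form of Kronecker's theorem with an induction on the dimension. Their bound on the length of a solution is polynomial in fixed dimension, but grows exponentially with the dimension. Hieronymi, Nguyen and Pak [8] study such systems with quantifiers. To our knowledge, a bound polynomial in both the dimension and the degree has not been given.

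We prove such a bound in Section 2. The use of Kronecker-type density comes from [12]; the new point is that two changes of lattice can replace the induction. In Section 3 we bound the value and the solutions of (P), and determine the complexity of attainment. Section 4 extends the dual of [6]. In Section 5 we determine the orders of magnitude which algebraic affine functions can take simultaneously on $X$. The tools are Schmidt's subspace theorem [15] and degrees of filtered spaces, as used by Faltings and Wüstholz [7]. This yields, in Section 6, the exact exponent at which an unattained value is approached. Section 7 shows that every positive rational exponent occurs.

We write $f(x)=Ax+\alpha$, $g(x)=Bx+\beta$ and $K=\{x\in\mathbb R^n\mid x\ge0,\ Cx\le\gamma\}$. All data are integers, and $a_i,b_i$ are the rows of $A,B$. The maximum norm is $|x|$, the projection on the first $q$ coordinates is $\pi$, and the linear part of an affine function $\ell$ is $\ell^0$. We abbreviate $v(P)$ to $v$. All statements about (P) assume

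(H₁) (Feasibility): $K\cap X\ne\emptyset$;

(H₂) (Positivity): $g(x)>0$ for all $x\in K$.

Since $K$ is a polyhedron, H₂ implies that each $g_i$ has a positive minimum on $K$. It also implies $Bd\ge0$ for every recession direction $d$ of $K$.

## 2. Linear systems over a number field

A real number field $F=\mathbb Q(\zeta)$ is given by the full list of coefficients of the minimal polynomial of $\zeta$ and an isolating interval. Its elements are given by their coordinates in the basis of powers of $\zeta$. A *system over $F$* is a finite set of rows $\ell_j(x)\ge0$ or $\ell_j(x)>0$, where the $\ell_j$ are affine with coefficients in $F$.

Let $L$ bound $n$, the binary length of the description of $F$, and the length of each row. The number of rows is not restricted. We write *poly* for a quantity bounded by a polynomial in $L$ that does not depend on the instance. An object is *small* if its length is poly. We use the following standard facts; see [1, 16] for (a)–(c).

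(a) The minors of the augmented matrix of a system are small. A small nonzero element of $F$ has a small inverse, and absolute value between $2^{-\rm poly}$ and $2^{\rm poly}$. Arithmetic, comparison and rational approximation in $F$ take polynomial time.

(b) By Cramer's rule, a system solvable over $\mathbb R$ has a small solution in $F^n$. A subspace defined by rows has a small basis, and a finite value of a linear program is small.

(c) An equation over $F$ in integer unknowns splits into rational equations, one for each power of $\zeta$. Hence the integer solutions of a set of such equations, if there are any, form a set $x^0+M\mathbb Z^k$. Here $x^0$ and $M$ are small and integral, and $M$ has rank $k$.

(d) (Flatness [10].) A convex body in $\mathbb R^k$ without integer points has width at most $\omega_k=O(k^2)$ with respect to some nonzero integer linear form.

The qualitative part of the next lemma is known; see [3, 12].

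**Lemma 2.1.** *Let $U=\{x\in\mathbb R^k\mid \ell_j(x)>0\text{ for all }j\}$ be nonempty and defined over $F$. Let $R=\{y\mid \ell_j^0(y)\ge0\text{ for all }j\}$. If no nonzero rational linear form vanishes on $R$, then $U$ contains a small integer point.*

**Proof.** We may assume $k\ge1$. The span $V$ of $R$ is the common kernel of those $\ell_j^0$ which vanish on $R$. By (b), $V$ has a small basis $y^1,\dots,y^s$, and contains a small vector $c$ at which all the other $\ell_j^0$ are at least 1. After multiplying $c$ by $2^{\rm poly}$, we have $c\pm y^i\in R$ for all $i$.

Choose a small $x^0\in U$ and $\rho=2^{-\rm poly}$ with $x^0+[-\rho,\rho]^k\subset U$. For every $t>0$ the body

$$\Omega=x^0+[-\rho,\rho]^k+t\operatorname{conv}\{c\pm y^i\mid 1\le i\le s\}$$

lies in $U$. Its width with respect to $h\in\mathbb Z^k\setminus\{0\}$ is at least

$$2\rho|h|+2t\operatorname*{Max}_i|\langle h,y^i\rangle|.$$

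If $|h|\ge\omega_k/\rho$, this exceeds $\omega_k$. Otherwise $h$ is small. By hypothesis some $\langle h,y^i\rangle$ is nonzero, and by (a) its absolute value is at least $2^{-\rm poly}$. So one choice $t=2^{\rm poly}$ makes all these widths exceed $\omega_k$. By (d), $\Omega$ contains an integer point, and every integer point of $\Omega$ is small. □

**Theorem 2.2.** *If a system over $F$ has a solution in $X$, then it has a small solution in $\mathbb Z^q\times F^{n-q}$.*

**Proof.** First eliminate the continuous variables. Consider the cone of multipliers $\mu\ge0$ for which $\sum\mu_j\ell_j$ does not involve them. By Motzkin's transposition theorem, the projection of the solution set is described by one row $\sum\mu_j\ell_j\ge0$ for each extreme ray. That row is strict when $\mu$ uses a strict row. Extreme rays have at most $n+1$ nonzero entries, given by minors, so the new rows are small. By (b), a small point of the projection extends to a small solution. We may therefore assume $q=n$.

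Fix an integer solution $\bar x$. Impose as equations all rows which are tight at $\bar x$, and make the other rows strict. Parametrize the integer solutions of the equations by (c). We obtain a system of small strict rows in $\mathbb Z^k$, with a solution which we again call $\bar x$. Let $U$ and $R$ be as in Lemma 2.1.

Let $H$ be the space of rational forms vanishing on $R$. Expanding a small basis of the span of $R$ in powers of $\zeta$ shows that $H$ has a small integer basis $h_1,\dots,h_s$. Each $h_i$ is bounded on $U$, since it vanishes on the recession cone. By (b) the integers $h_i(\bar x)$ are small.

Add the equations $h_i(x)=h_i(\bar x)$ and apply (c) a second time. The new system is strict, has small rows, and is solvable. Its recession cone is still $R$, now regarded as a subset of $H^\perp$. A rational form on $H^\perp$ which vanishes on $R$ extends to an element of $H$, and so is zero on $H^\perp$. Lemma 2.1 now gives a small integer solution. It remains small under the two substitutions. □

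**Corollary 2.3.** *Solvability in $X$ of a system over $F$ is NP-complete when $F$, $n$ and $q$ are part of the input. The same holds for Boolean combinations of rows. Moreover, from a system over $F$ one can construct in polynomial time a rational system of weak inequalities, in the same variables, which is solvable in $X$ if and only if the given system is.*

**Proof.** For membership in NP, apply Theorem 2.2 to the system which prescribes the signs of all the $\ell_j$ at some solution. Hardness holds already over $\mathbb Q$.

For the construction, Theorem 2.2 and (a) allow us to add a box $|x|\le2^{\rm poly}$ and to replace each strict row by $\ell_j\ge2^{-\rm poly}$. So assume that all rows are weak. For any fixed integer part in the box, consider the least $t\ge0$ such that the rows $\ell_j\ge-t$ are solvable in the box. This number is small. Hence it is either zero or larger than $2\eta$, for one rational $\eta=2^{-\rm poly}$. Choose rational affine functions $\ell_j'$ within $\eta$ of $\ell_j$ on the box. The rows $\ell'_j\ge-\eta$ and the box form the required system. □

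The restriction to one field matters. Suppose that $\sum_i\pm\sqrt{c_i}>0$, and consider the integer system $t\ge1$, $y_i<\pm\sqrt{c_i}\,t$, $\sum y_i\ge1$. A small solution would bound the sum below by $2^{-\rm poly}$. Our method does not give this bound, since the field generated by all the roots can have exponential degree.

## 3. The optimal value

From now on $L$ is the length of the data of (P). By *level $\lambda$* we mean the system $x\in K\cap X$, $f(x)\le\lambda g(x)$. The cones

$$R_\lambda=\{d\ge0\mid Cd\le0,\ Ad\le\lambda Bd\}$$

increase with $\lambda$, by H₂. Define the *critical values*

$$\theta_i=\operatorname{Inf}\{\lambda\mid \langle a_i-\lambda b_i,d\rangle<0\text{ for some }d\in R_\lambda\}\in[-\infty,+\infty],\qquad 1\le i\le p.$$

The condition in braces holds for every $\lambda>\theta_i$. These numbers play the part of the expansion rates of Kemeny, Morgenstern and Thompson [11]. They do not depend on $\alpha,\beta,\gamma$ or $q$.

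**Lemma 3.1.** *Consider a system of weak and strict linear inequalities in real unknowns. Let its coefficients be integers, except in at most $p$ rows, where they are integer polynomials in $\lambda$ of degree at most one. Then each boundary point of the set of $\lambda$ for which the system is solvable is a root of a minor of the augmented matrix which is not identically zero. This minor has degree at most $p$.*

**Proof.** By Motzkin's theorem and Cramer's rule, solvability depends only on the signs of the minors. Away from the roots in question these signs are locally constant. □

In particular, each finite $\theta_i$ has degree at most $p$, a small minimal polynomial and a small isolating interval.

### 3.1. Existence and size of optimal solutions

The main danger is that $v$ lies just below an irrational critical value, where the bounds for rational levels deteriorate. Theorem 2.2 keeps it away.

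**Theorem 3.2.** *Assume* H₁ *and* H₂*, and let $v$ be finite.*

(i) *If $v$ is not one of $\theta_1,\dots,\theta_p$, then* (P) *has an optimal solution.*

(ii) *The number $v$ is algebraic of degree at most $p$, and its minimal polynomial is small.*

(iii) *If* (P) *has an optimal solution, it has a small one in $\mathbb Z^q\times\mathbb Q(v)^{n-q}$.*

**Proof.** Part (iii) follows from (ii) by applying Theorem 2.2 to level $v$. If $v$ is critical, (ii) follows from Lemma 3.1. So suppose that $v$ is not critical. Put $I=\{i\mid\theta_i>v\}$ and $\theta=\operatorname{Min}_{i\in I}\theta_i$, with $\operatorname{Min}\emptyset=+\infty$.

First we find a small rational $\lambda$ with

$$v<\lambda<\theta.\tag{3.1}$$

If $\theta=+\infty$, take a small rational $x\in K\cap X$ and $\lambda=r(x)+1$. Otherwise the system $x\in K\cap X$, $f(x)<\theta g(x)$ is solvable. By Theorem 2.2 it has a small solution $x$ over $\mathbb Q(\theta)$. Then $\theta-r(x)\ge2^{-\rm poly}$, and we choose $\lambda$ strictly between $r(x)$ and $\theta$.

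Next, let $e\in R_\lambda$ and $i\in I$. For every $\lambda'\in[\lambda,\theta)$ we have $e\in R_{\lambda'}$ and $\lambda'<\theta_i$, so $\langle a_i-\lambda'b_i,e\rangle=0$. Hence

$$\langle a_i,e\rangle=\langle b_i,e\rangle=0\qquad(i\in I,\ e\in R_\lambda).\tag{3.2}$$

Choose a rational $\mu<v$ which exceeds all $\theta_i$ with $i\notin I$. Adding one direction for each such $i$, we obtain an integer vector $d\in R_\mu$ with $\langle a_i-\mu b_i,d\rangle<0$ for all $i\notin I$.

If $x\in K\cap X$ and $t$ is a large integer, then $x+td\in K\cap X$. At this point the ratios outside $I$ are below $\mu$, and by (3.2) those in $I$ are the same as at $x$. It follows that $I\ne\emptyset$ and that $r_I=\operatorname{Max}_{i\in I}f_i/g_i$ has infimum $v$ on $K\cap X$. Any minimizer of $r_I$ gives an optimal solution of (P).

Now consider the small rational polyhedron

$$Q=\{x\in K\mid f_i(x)\le\lambda g_i(x),\ i\in I\}.$$

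If $e$ is a recession direction of $Q$, then $e+td\in R_\lambda$ for large $t$. By (3.2), $r_I$ is constant along $e$. Every point of $Q$ is a convex combination of vertices plus a nonnegative combination of at most $n$ small integer rays. Subtract the integer parts of the coefficients of the rays. This moves any point of $Q\cap X$ to a point of $Q\cap X$ of norm at most $2^{\rm poly}$, without changing $r_I$.

By compactness $r_I$ has a minimizer $x^*$ of norm at most $2^{\rm poly}$, which proves (i). Finally, $v$ is the least $\lambda'$ for which

$$x\in K,\qquad \pi x=\pi x^*,\qquad f_i(x)\le\lambda'g_i(x)\quad(i\in I)$$

has a real solution. Lemma 3.1 gives (ii). □

### 3.2. Complexity

The class $\Theta_2^{\mathrm P}$ consists of the problems decidable in polynomial time with one round of nonadaptive queries to NP.

**Theorem 3.3.** *Assume* H₁ *and* H₂*.*

(i) *One can compute $v$ exactly, decide whether it is attained, and find an optimal solution if there is one, in polynomial time with an oracle for solvability of rational systems in $X$. For fixed $q$ this takes polynomial time without an oracle.*

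(ii) *Deciding whether* (P) *has an optimal solution is $\Theta_2^{\mathrm P}$-complete, even for $q=n$.*

**Proof.** (i) A finite $v$ satisfies $|v|\le2^{\rm poly}$, so testing one very negative level decides whether $v=-\infty$. Otherwise bisection gives polynomially many digits of $v$. The minimal polynomial of an algebraic number can be recovered in polynomial time from a number of digits polynomial in bounds on its degree and length [9]. Theorem 3.2(ii) supplies these bounds.

Corollary 2.3 now tests level $v$. If that level is solvable, bisection on each integer coordinate fixes the integer part of a small solution. Then make the rows tight one at a time whenever solvability is preserved, and solve the resulting equations over $\mathbb Q(v)$. For fixed $q$, the oracle can be replaced by Lenstra's algorithm [13].

(ii) The $\theta_i$ can be computed in polynomial time by bisection with linear programs and [9]. By Theorem 3.2(ii) and root separation, for each finite $\theta_i$ we can compute a rational $\theta_i'>\theta_i$ such that $v\notin(\theta_i,\theta_i']$. By Theorem 3.2(i), there is no optimal solution exactly when $v=-\infty$ or, for some $i$, level $\theta_i'$ is solvable and level $\theta_i$ is not. By Corollary 2.3 these are at most $2p+1$ nonadaptive queries to NP.

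For hardness we use the parity of the stability number of a graph, which is $\Theta_2^{\mathrm P}$-complete [19]. Let the graph have at most $2k$ vertices. Describe its stable sets by 0–1 variables, and let $z$ be their sum. With integer variables $y_j\ge0$, take the ratios

$$r_0=-z-1,\qquad r_j=-2j+\frac{8j-4z-2}{y_j+1}\quad(1\le j\le k).$$

Fix $z$. If $2j\le z$, then $y_j=0$ gives $r_j\le-z-2$. If $2j\ge z+1$, then $r_j$ decreases to $-2j$ as $y_j\to\infty$, without reaching it. Hence the infimum over $y$ is $-z-1$, and it is attained exactly when $z$ is even. So (P) has an optimal solution exactly when the stability number is even. □

## 4. A dual problem

A *split* replaces a polyhedron by its intersections with $\langle h,\pi x\rangle\le t$ and $\langle h,\pi x\rangle\ge t+1$, where $h$ and $t$ are integral. A *tree* is obtained from $K$ by finitely many splits. Its nonempty leaves $K_\tau=\{x\ge0\mid C_\tau x\le\gamma_\tau\}$ cover $K\cap X$. Consider

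$$\text{(D)}\qquad v(D)=\operatorname{Sup}\ \operatorname*{Min}_\tau\lambda_\tau,$$

where the supremum is over all trees and all $\lambda_\tau$, $u^\tau\ge0$, $z^\tau\ge0$ with $u^\tau\ne0$ and

$$(\lambda_\tau B-A)^{\rm T}u^\tau\le C_\tau^{\rm T}z^\tau,\qquad \langle\lambda_\tau\beta-\alpha,u^\tau\rangle+\langle\gamma_\tau,z^\tau\rangle\le0.\tag{4.1}$$

For a single leaf this is the dual of [6]. By Section 2 and Theorem 4.1 of that paper, if $\operatorname{Inf}_{K_\tau}r$ is finite, then (4.1) is solvable with $\lambda_\tau$ equal to this infimum. Duals built from trees are classical for rational linear programs [20], and a dual for convex objectives is given in [2]. The issue here is whether one finite tree suffices when $K$ is unbounded and $v$ may be irrational and unattained.

**Theorem 4.1.** *If* H₁ *and* H₂ *hold, then $v(D)=v(P)$. If this value is finite,* (D) *has an optimal solution.*

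**Proof.** For $x\in K_\tau$, (4.1) gives $\langle u^\tau,\lambda_\tau g(x)-f(x)\rangle\le0$, so $r(x)\ge\lambda_\tau$. Hence $v(D)\le v$.

Let $v$ be finite, and put $S=\{x\in K\mid r(x)<v\}$. By the result of [6] just quoted, it suffices to find a tree whose leaves miss $S$. We construct one from every rational polyhedron $Q\subset K$, by induction on $\dim Q$. We may assume that $Q$ meets $S$.

Let $\Lambda=\pi(\operatorname{aff}Q)$. If $\Lambda$ has no integer point, then some integer form is constant and nonintegral on it. One split then leaves two empty pieces.

Otherwise identify $\Lambda\cap\mathbb Z^q$ with $\mathbb Z^k$. The set $\pi(S\cap\operatorname{ri}Q)$ is a nonempty open polyhedron in $\Lambda$. It is defined over $\mathbb Q(v)$ and has no integer point. By Lemma 2.1, some integer form $\langle h,\pi x\rangle$ is nonconstant on $Q$ and bounded on $S\cap\operatorname{ri}Q$, hence on $S\cap Q$. Finitely many splits along $h$ leave two outer pieces which miss $S$, and slices of $Q$ on which this form is constant. The slices have smaller dimension. □

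Trees do not decide primal attainment. In (1.2) with $p=2$, every tree has a leaf containing a tail of the ray $x_2=\sqrt2\,x_1$.

## 5. Orders of magnitude of integer points

Let $\ell_1,\dots,\ell_m$ be affine functions over $F$ whose linear parts span the dual of $\mathbb R^n$. We ask for which $w\in\mathbb R^m$ there are points of $X$ with $\ell_j(x)$ of order $T^{w_j}$ as $T\to\infty$. For real points this is a question about logarithmic limit sets [4].

The subspace theorem [15] concerns $s\ge2$ independent linear forms in $s$ variables with algebraic coefficients. For every $\eta>0$, the nonzero integer vectors $z$ at which their product has absolute value less than $|z|^{-\eta}$ lie in finitely many proper rational subspaces. We use the following consequence.

(S) *Let $z_\nu\in\mathbb Z^s\setminus\{0\}$, $T_\nu\to\infty$ and $|z_\nu|\le T_\nu^{O(1)}$. Suppose that a fixed product of $s$ independent algebraic linear forms is $O(T_\nu^{-\eta})$ at $z_\nu$, with $\eta>0$. Then infinitely many terms $z_\nu$ lie in one proper rational subspace.*

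For $s=1$ the hypothesis of (S) cannot hold.

Given $w$, put $E_t=\operatorname{span}\{\ell_j^0\mid w_j\le t\}$. Every subspace $H$ of the dual space has an *adapted basis* $e_1,\dots,e_s$ with weights $t_1,\dots,t_s$. This means that each $H\cap E_t$ is spanned by the $e_i$ with $t_i\le t$. If $H$ is defined over $F$, the basis can be chosen over $F$. With $\bar w=\operatorname{Max}_jw_j$, define

$$\deg_wH=\sum_it_i=\bar w\dim H-\int_{-\infty}^{\bar w}\dim(H\cap E_t)\,dt.$$

The second expression gives

$$\deg_w(G+H)+\deg_w(G\cap H)\le\deg_wG+\deg_wH.\tag{5.1}$$

Call $H$ *integral* if it is spanned by integer forms in the first $q$ coordinates. Call $w$ *admissible* if there are an integral $G$ and a point $x^0\in X$ with the following properties.

(A₁) $\deg_wH>\deg_wG$ for every integral $H\supsetneq G$.

(A₂) Some $y^0\in x^0+G^\perp$ has $\ell_j(y^0)=0$ when $w_j<0$, and $\ell_j(y^0)>0$ when $w_j=0$. For each nonzero value $t$ among the $w_j$, some $y^t\in G^\perp$ has $\ell_j^0(y^t)=0$ when $w_j<t$, and $\ell_j^0(y^t)>0$ when $w_j=t$.

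Restriction to $x^0+G^\perp$, followed by an integral change of coordinates, gives a situation of the same kind. There the integral subspaces are the $H/G$. Since $H\cap(E_t+G)=(H\cap E_t)+G$ for $H\supset G$, the degree of $H/G$ is $\deg_wH-\deg_wG$. This allows us to reduce to $G=0$.

**Theorem 5.1.** (i) *If $w$ is admissible, there is $c>0$ such that, for every large $T$, some $x\in X$ satisfies $c^{-1}T^{w_j}\le\ell_j(x)\le cT^{w_j}$ for all $j$.*

(ii) *Let $x_\nu\in X$ with all $\ell_j(x_\nu)>0$, and let $T_\nu\to\infty$. Suppose that $\log\ell_j(x_\nu)/\log T_\nu\to\hat w_j\in[-\infty,\infty)$ for all $j$. Then for every $M>0$ the vector $w_j=\operatorname{Max}(\hat w_j,-M)$ is a limit of admissible vectors.*

(iii) *The admissible vectors form a finite union of relatively open rational polyhedral cones, which can be computed from the $\ell_j$.*

**Proof.** (i) Assume $G=0$. Put $y(T)=y^0+\sum_{t\ne0}T^ty^t$. By (A₂), $T^{-w_j}\ell_j(y(T))$ tends to a positive limit for each $j$. Let $\rho>0$ be less than all these limits, and put

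$$\Pi(T)=\{y\mid |\ell_j^0(y)|\le\rho T^{w_j}\text{ for all }j\}.$$

It suffices to show that $y(T)+\Pi(T)$ meets $X$ for all large $T$. This is clear if $q=0$. Suppose that $q>0$ and that it fails along a sequence $T_\nu\to\infty$.

Flatness, applied to the projection by $\pi$, gives nonzero integer forms $h_\nu$ in the first $q$ coordinates which are uniformly bounded on $\Pi(T_\nu)$. Pass to a subsequence whose span $H$ has the least possible dimension. Take an adapted basis of $H$ over $F$ and write $h=\sum\xi_i(h)e_i$ for $h\in H$.

Extend this basis to an adapted basis of the whole dual space, and let $(d^i)$ be the dual basis. Then $\ell_j^0(d^i)=0$ when $w_j<t_i$. So a fixed positive multiple of $\pm T^{t_i}d^i$ lies in $\Pi(T)$ for $T\ge1$. Therefore $\xi_i(h_\nu)=O(T_\nu^{-t_i})$. It follows that $|h_\nu|\le T_\nu^{O(1)}$ and

$$\prod_i\xi_i(h_\nu)=O\big(T_\nu^{-\deg_wH}\big).$$

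By (A₁), $\deg_wH>0$. Now (S), applied in the lattice of integer forms in $H$, contradicts the minimality of $H$.

(ii) Pass to a subsequence on which each $\ell_j(x_\nu)$ is bounded or tends to infinity. Pass to a further subsequence for which the affine hull of the $\pi x_\nu$ has least dimension. Let $G$ be the integral subspace of forms constant on this hull, and reduce to $G=0$. Then

$$\text{no nonzero integer form in }\pi x\text{ is constant on infinitely many }x_\nu.\tag{5.2}$$

Also $|x_\nu|\le T_\nu^{O(1)}$, since the $\ell_j^0$ span the dual space.

First we show that $\deg_wH\ge0$ for every integral $H\ne0$. Take an adapted basis over $F$. Each $e_i$ is a combination over $F$ of the $\ell_j^0$ with $w_j\le t_i$. Hence there are $c_i\in F$ with

$$|e_i(x_\nu)+c_i|\le T_\nu^{t_i+o(1)}.$$

Let $h_1,\dots,h_s$ be an integer basis of $H$, and put $z_\nu=(1,h_1(x_\nu),\dots,h_s(x_\nu))$. The numbers $1$ and $e_i(x_\nu)+c_i$ are the values at $z_\nu$ of $s+1$ independent algebraic forms. Their product has absolute value at most $T_\nu^{\deg_wH+o(1)}$. If the degree were negative, (S) would contradict (5.2).

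Now let $\eta>0$. Put $w_j'=w_j$ if $\ell_j(x_\nu)$ is bounded, and $w_j'=w_j+\eta$ otherwise. We show that $w'$ is admissible. Let $E$ be the span of the $\ell_j^0$ of the first kind. Their weights are nonpositive, and the other weights $w_j$ are nonnegative. Consequently

$$\deg_{w'}H=\deg_wH+\eta\,\big(\dim H-\dim(H\cap E)\big).$$

An integer form in $\pi x$ which lies in $E$ is bounded on the sequence, and so is zero by (5.2). Thus $H\not\subset E$ and $\deg_{w'}H>0$. This is (A₁).

The functions with $w_j'<0$ are $O(T_\nu^{-\epsilon})$ at $x_\nu$, for some $\epsilon>0$. So they have a common zero, and one within distance $O(T_\nu^{-\epsilon})$ of $x_\nu$. The functions with $w_j'=0$ equal $T_\nu^{o(1)}$ at $x_\nu$. For one large $\nu$ they are therefore positive at this zero, which we take as $y^0$.

Let $t\ne0$ be a value of $w'$, and let $m_\nu$ be the least $\ell_j(x_\nu)$ with $w_j'=t$. Then $\ell_j(x_\nu)=o(m_\nu)$ whenever $w_j'<t$. If $t>0$, then $m_\nu\to\infty$. If $t<0$, then all functions with $w_j'\le t$ vanish at $y^0$. In both cases $\ell_j^0\big((x_\nu-y^0)/m_\nu\big)$ is $o(1)$ for $w_j'<t$, and at least $1-o(1)$ for $w_j'=t$. A correction of norm $o(1)$ gives $y^t$. This proves (A₂), and (ii) follows by letting $\eta\to0$.

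(iii) Consider the arrangement of all hyperplanes $\sum c_jw_j=0$ with integers $|c_j|\le n$. On each relatively open cell, the order of $0,w_1,\dots,w_m$ is fixed. Each $\deg_wH-\deg_wG$ is there a linear form in $w$ with integer coefficients in $[-n,n]$, so its sign is fixed too. Hence admissibility is constant on cells. It remains to decide it for one rational $w$.

The degree takes finitely many values. By (5.1), there is a largest integral subspace $G^*$ of minimal degree, and it satisfies (A₁). If $G$ satisfies (A₁), then $\deg_w(G+G^*)\le\deg_wG$ by (5.1), so $G\supset G^*$. In that case (A₂) for $G$ implies (A₂) for $G^*$. Thus $w$ is admissible exactly when (A₂) holds for $G^*$ and some $x^0\in X$. This is a mixed-integer system over $F$, which Corollary 2.3 decides.

To compute $G^*$, allow all complex subspaces of forms in the first $q$ coordinates, and average the degree over the embeddings of $F$ in $\mathbb C$. This average satisfies (5.1), is invariant under the automorphisms of $\mathbb C$, and equals $\deg_w$ on integral subspaces. Its largest minimizer is fixed by all these automorphisms, so it is defined over $\mathbb Q$. It is therefore the complex span of $G^*$. Being described by a first-order formula in rank conditions, it can be found by quantifier elimination. □

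## 6. $v(P)$ not attained

For large integers $N$ put

$$v_N=\operatorname{Min}\{r(x)\mid x\in K\cap X,\ |x|\le N\}.$$

**Theorem 6.1.** *Assume* H₁ *and* H₂*, and suppose that* (P) *has no optimal solution. Then there is a positive rational number $\kappa$, computable from the data, such that as $N\to\infty$*

$$v_N-v=N^{-\kappa+o(1)}\quad\text{if $v$ is finite},\qquad v_N=-N^{\kappa+o(1)}\quad\text{if }v=-\infty.$$

**Proof.** If $v$ is finite, put $s_i=f_i-vg_i$ and $\delta_N=v_N-v$. If $v=-\infty$, put $s_i=f_i$ and $\delta_N=-1/v_N$, and consider only points with $r(x)<0$. We must show that $\kappa_N=-\log\delta_N/\log N$ has a computable positive rational limit.

List the coordinates $x_j$, the components of $\gamma-Cx$, the $g_i$ and the $s_i$. By Theorem 3.2 their coefficients lie in one number field $F$. Let $\sigma$ be a sign vector which this list takes at one of the points of $K\cap X$ under consideration. Every point of $X$ with sign vector $\sigma$ is feasible.

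Consider the points of $X$ at which the functions of sign zero vanish. By Gaussian elimination on the continuous variables and fact (c), they are the image of some $\mathbb Z^k\times\mathbb R^l$ under an injective affine map over $F$. In these coordinates, apply Section 5 to the remaining functions multiplied by their signs. Their linear parts span the dual space, because the list contains all the $x_j$. Write $w(\ell)$ for the weight of $\ell$, and put

$$\varphi_\sigma(w)=\begin{cases}\operatorname{Min}\{w(g_i)-w(s_i)\mid s_i\text{ has positive sign}\}&\text{if $v$ is finite},\\ \operatorname{Min}_i\{w(s_i)-w(g_i)\}&\text{if }v=-\infty.\end{cases}$$

In the first case some $s_i$ has positive sign, since $v$ is not attained.

Let $\kappa$ be the supremum of $\varphi_\sigma(w)$ over all $\sigma$ and all admissible $w$ with $w(x_j)\le1$ for the nonzero coordinates. By Corollary 2.3 and Theorem 5.1(iii), $\kappa$ is obtained from finitely many computable rational linear programs. So it is rational or $+\infty$.

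For each such $w$, use Theorem 5.1(i) with $T=N/c$. This gives $\delta_N=O(N^{-\varphi_\sigma(w)})$. Hence $\liminf\kappa_N\ge\kappa$.

Conversely, take $N_\nu$ along which $\kappa_N$ tends to its upper limit $\bar\kappa$, and points $x_\nu$ attaining $v_{N_\nu}$. We may assume that they have a common sign vector $\sigma$. We may also assume that the exponents in Theorem 5.1(ii), with $T_\nu=N_\nu$, converge to a vector $\hat w$ with entries in $[-\infty,1]$. By H₂, $\hat w(g_i)\ge0$, and we have $\bar\kappa=\varphi_\sigma(\hat w)$.

The truncation $w$ of $\hat w$ at $-M$ satisfies $\varphi_\sigma(w)\ge\operatorname{Min}(\bar\kappa,M)$. It is a limit of admissible vectors, which we may rescale by factors tending to 1 so that the weights of the $x_j$ are at most 1. Thus $\kappa\ge\operatorname{Min}(\bar\kappa,M)$ for every $M$. Hence $\kappa_N\to\kappa$.

It remains to show that $0<\kappa<\infty$. For small $\epsilon>0$ choose a rational $\lambda$ whose numerator and denominator are $O(1/\epsilon)$, with $v<\lambda\le v+\epsilon$ or, if $v=-\infty$, with $\lambda\le-1/\epsilon$. The minors of level $\lambda$ are at most $\epsilon^{-O(1)}$ in absolute value after clearing denominators. The reduction by integer rays in the proof of Theorem 3.2 gives a solution of norm at most $\epsilon^{-O(1)}$. So $\kappa>0$.

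If $v=-\infty$, then $|v_N|=O(N)$ and $\kappa\le1$. If $v$ is finite, fix the integer part of a point attaining $v_N$ and apply Lemma 3.1. It shows that $v_N$ is a root of a nonzero integer polynomial of degree at most $p$ with coefficients bounded by $N^{O(1)}$. Since $v_N\ne v$, root separation gives $\delta_N\ge N^{-O(1)}$. So $\kappa<\infty$. □

The estimate holds for all large $N$, not only along a subsequence. The exponent is computable, but the proof gives no effective bound on the term $o(1)$, because the subspace theorem is ineffective.

## 7. A family of examples

**Theorem 7.1.** *Every positive rational number is the exponent $\kappa$ of some program* (P) *which satisfies* H₁ *and* H₂ *and has a finite unattained value.*

**Proof.** Write $1/\kappa=k+s/(s+t)$ with integers $k,s\ge0$ and $t\ge1$. Let $e(i,j)$, for $i\le s$ and $j\le t$, run through $1,2,4,\dots,2^{st-1}$. Put $D=2^{st+1}$ and $\zeta=2^{1/D}$.

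A *cycle* is a block of continuous variables $y_0,\dots,y_{D-1}\ge1$ with the ratios $y_{e+1}/y_e$ and $2y_0/y_{D-1}$. These ratios have product 2. So the largest is at least $\zeta$, and it is $\zeta+O(\epsilon)$ exactly when $y_e=\zeta^ey_0(1+O(\epsilon))$ for all $e$.

Take integer variables $x_1,\dots,x_t,z_1,\dots,z_s$, cycles $y^1,\dots,y^t$, and cycles $u^l,\bar u^l$ for $1\le l\le k$. Let $r$ be the largest ratio of all the cycles. With the convention $u_0^0=x_1+\dots+x_t$, impose

$$y_0^j=x_j,\qquad z_i=\sum_jy^j_{e(i,j)},\qquad \bar u^l_0=u^l_0,\qquad \bar u^l_1=u^l_1+u_0^{l-1}.$$

Put $\Delta_i=z_i-\sum_j\zeta^{e(i,j)}x_j$. If $r\le\zeta+\epsilon$, then $\Delta_i=O(\epsilon|x|)$ and $u_0^{l-1}=O(\epsilon u_0^l)$. The whole solution then has norm at least a constant times $\epsilon^{-k}|x|$.

Conversely, integers $x\ge1$ and $z$ with $|\Delta|\le\epsilon|x|$ extend, for small $\epsilon$, to a solution of norm $O(\epsilon^{-k}|x|)$ with $r\le\zeta+O(\epsilon)$. To see this, absorb the $\Delta_i$ in the cycle of the largest $x_j$, and take $u_0^l=u_0^{l-1}/\epsilon$.

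It is therefore enough to prove that the least $|x|$ with $x\ge1$ and $|\Delta|\le\epsilon|x|$ is

$$\epsilon^{-s/(s+t)+o(1)}.\tag{7.1}$$

Indeed, then $v=\zeta$, and the least norm of an $\epsilon$-optimal solution is $\epsilon^{-1/\kappa+o(1)}$. For $s=0$, (7.1) is trivial. Let $s\ge1$.

The products of distinct numbers $\zeta^{e(i,j)}$ are distinct powers of $\zeta$ with exponents below $D$. So no nonzero multilinear rational polynomial vanishes at these numbers. The forms $\Delta_i$ together with any rational forms therefore have the same rank as for generic coefficients. For $E=\operatorname{span}\{\Delta_i\}$ and a rational space $H$ of forms in $(x,z)$, of dimension $h$, this gives

$$\dim(H\cap E)=\operatorname{Max}(0,h-t).\tag{7.2}$$

Give the $x_j$ weight 1 and the $\Delta_i$ weight $-\rho$, where $0<\rho<t/s$. By (7.2), $\deg H=\operatorname{Min}(h,t)-\rho\operatorname{Max}(0,h-t)$, which is positive for $H\ne0$. Condition (A₂) holds with $G=0$, since the $x_j$ and $\Delta_i$ form a basis. Theorem 5.1(i) gives, for all large $T$, integer points with each $x_j$ of order $T$ and $|\Delta|$ of order $T^{-\rho}$. Letting $\rho\to t/s$ proves the upper bound in (7.1).

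If the lower bound failed, there would be $\rho>t/s$, numbers $T_\nu\to\infty$, and nonzero integer points with $|x|\le T_\nu$ and $|\Delta|\le T_\nu^{-\rho}$. Pass to a subsequence whose span $W$ has least dimension $d\ge1$. By (7.2) the $\Delta_i$ have rank $\operatorname{Min}(d,s)$ on $W$. Complete an independent set of them to a basis of the forms on $W$, using some of the $x_j$. The product of these forms is

$$O\big(T_\nu^{\operatorname{Max}(0,d-s)-\rho\operatorname{Min}(d,s)}\big).$$

The exponent is negative, so (S) contradicts the minimality of $W$. □
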